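# Searching over Unlimited Hidden Variables: Optimality under the Cooper–Herskovits Score Is Undecidable, but a Finite Search Comes Arbitrarily Close

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks whether a search for the best belief-network structure with hidden variables can ever be brought to an end. Cooper [3] showed how to compute the Bayesian score $P(D \mid B)$ of any one such structure $B$, under uniform priors on its parameters. He also noted that there is no limit to the number of hidden variables, or to the number of values that each may take, and he suggested treating both as part of the search. Suppose that such a search has reached a structure $B_0$. Can we tell whether any structure has a higher score?

We show that we cannot. No algorithm decides, from a database without missing values and a structure $B_0$, whether $B_0$ has the highest score among all structures (Theorem 2). The problem of choosing numbers of values is already undecidable, in its threshold form, when the graph is given and only nine of these numbers are free. In the databases that we construct, the number of observed variables is unbounded, and some of them have very many possible values.

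We also show that the obstacle disappears if any fixed relative error is tolerated. For every $\varepsilon>0$, an explicit finite set of structures contains one whose score is at least $1-\varepsilon$ times the supremum over all structures (Theorem 1). For a fixed set of observed variables, the numbers of hidden variables and of values needed are polynomial in $1/\varepsilon$ and in the number of cases. The resulting search is finite, but we do not claim that it is efficient.

Both theorems assume uniform parameter priors, and both compare structures by score, that is, at equal prior odds.

## 2. Background

Every variable $v$ has a finite number $r_v\ge2$ of values. A database $D$ assigns a value to each of $n$ observed variables in each of $m\ge1$ cases. A *structure* is a directed acyclic graph on the observed variables and finitely many hidden variables, together with a number of values for each hidden variable. Arcs may run in either direction between hidden and observed variables.

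Each node has a conditional-probability *table*, with one *row* for each instantiation of its parents. As in [3, 4], the rows are independent and uniformly distributed a priori, and cases are independent given the tables. The *score* $P(D\mid B)$ is the prior expectation of the probability of $D$. We write
$$S(D)=\sup_B P(D\mid B).$$

Earlier work has mostly concerned either one structure or a finite set of them. Exact methods for scoring one structure are given in [3, 12]. Without hidden variables, finding the best structure is a finite but NP-hard problem [2]. Elidan and Friedman [5] give a heuristic for choosing the number of values of a hidden variable.

Evans [6] shows that, when hidden state spaces are unrestricted, finitely many graphs account for all sets of representable distributions on given observed variables. Rosset, Gisin and Wolfe [13] bound the numbers of hidden values needed to represent a distribution. These reductions do not preserve the prior induced on the observed distribution, so they do not limit a search by score.

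The closest undecidability results that we know concern other objects. Li [11] treats the conditional independencies implied by a pair of network structures. Hatami and Norine [8] treat linear inequalities between graph homomorphism densities, a subject in which exact undecidability likewise coexists with approximate verifiability. From their work we borrow the idea of encoding integers as the points where a moment inequality is tight. Our Lemma 1 is in the spirit of Friedgut's junta theorem [7], although its proof is direct. We know of no earlier undecidability theorem, or finite approximating search space, for the Bayesian score over all structures.

## 3. An Example

Let $D$ have one binary variable and two cases, *present* and *absent*. With no hidden variable, the score is $1/6$. With one hidden root parent that has $r$ values, it is
$$\frac14-\frac1{6(r+1)}.$$
For an arbitrary structure, the score is $1/4-q/12$, where $q>0$ is the probability that the parents of the observed variable have the same values in both cases. Thus $S(D)=1/4$, and no structure attains it.

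Here even two cases respond to arbitrarily large values of $r$, although by small amounts. Theorem 2 exploits this response, and Theorem 1 exploits its smallness.

## 4. Previous Results and Basic Tools

### 4.1 The Score as a Sum

The *column* of a variable is the list of its values in the $m$ cases. By [3, 4],
$$P(D\mid B)=\sum_{\text{hidden columns}}\ \prod_v\psi_v,\qquad \psi_v=\prod_j\frac{(r_v-1)!}{(N_{vj}+r_v-1)!}\prod_l N_{vjl}!\,. \tag{1}$$
Here $N_{vjl}$ counts the cases that use row $j$ of $v$ and give $v$ its $l$th value, and $N_{vj}=\sum_lN_{vjl}$.

For fixed parent columns, $\psi_v$ is a probability distribution on the columns of $v$. It gives each column probability at least $(r_v+m)^{-m}$. It depends only on which cases share a row and which cases agree on $v$.

To *clamp* some variables is to fix their columns and drop their factors from Equation 1. The remaining factors define a probability distribution on the other columns. To *flatten* $v$ is to replace each of its rows by $(1/r_v,\dots,1/r_v)$. Flattening leaves $\psi_v$ unchanged whenever no two cases share a row of $v$.

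We will twice use the following fact. If two distributions coincide outside an event, then their total variation distance is at most the probability of that event.

### 4.2 Two and Three Cases

If two cases share a row of $v$ with probability $x$, then
$$P(\text{they agree on }v)=\frac1{r_v}+a_vx,\qquad a_v=\frac2{r_v+1}-\frac1{r_v}. \tag{2}$$
Note that $0<a_v\le\min(1/6,\,1/r_v)$.

Now let $v$ be ternary. Suppose that each pair among three cases shares a row with probability $x$, and that all three do so with probability $t$. Then
$$P(\text{all three agree on }v)=\tfrac3{10}t+\tfrac16\cdot3(x-t)+\tfrac19(1-3x+2t)=\frac19+\frac x6+\frac t{45}. \tag{3}$$

By Equation 2, the agreements between two cases can be generated by the following *two-case process*. Each unclamped node independently draws one of three *modes*:

- *agree*, with probability $1/r_v$;
- *copy*, with probability $a_v$;
- *differ*, with probability $1-2/(r_v+1)\ge1/3$.

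A node agrees if its mode is *agree*, or if its mode is *copy* and all its parents agree. For a flattened node, *copy* acts as *differ*. The process is monotone: making more clamped variables agree cannot destroy an agreement.

### 4.3 Two Cited Theorems

**Nine unknowns** (Matiyasevich; proved in [10]). No algorithm decides whether an integer polynomial in nine variables has a zero in nonnegative integers. By translation, the same holds for zeros in integers that are at least 2.

**Remez inequality** (Brudnyi and Ganzburg [1]). Let $\mathcal K\subset\mathbb R^p$ be a convex body, and let $\mathcal K'\subset\mathcal K$ be a measurable subset of relative volume at least $\lambda>0$. Every real polynomial $f$ of degree at most $d$ satisfies $\sup_{\mathcal K}|f|\le(4p/\lambda)^d\sup_{\mathcal K'}|f|$.

## 5. A Finite Search That Comes Arbitrarily Close

Let $\theta$ be the joint distribution of the observed variables under $B$. It is a random vector, because the tables are random. For a set $J$ of nodes, let $\theta_J$ be its conditional expectation given the tables of $J$. Since $\theta$ is linear in each table, $\theta_J$ is obtained by flattening all nodes outside $J$.

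**Lemma 1** For every structure and every $0<\tau<1$, there is a set $J$ of nodes such that:

1. $J$ and the parents of its members comprise at most $\tau^{-2/3}\log_2(1/\tau)$ nodes.
2. Each table in $J$ has at most $1/\tau$ entries.
3. $E\|\theta-\theta_J\|_2^2\le\tau^{1/3}$.

**Proof** The quantity $E\|\theta\|_2^2$ is the probability that two cases agree on all observed variables. We test this event as follows. Begin with a list of the observed variables, and reveal the modes of listed nodes one at a time, by a fixed rule. On *differ*, fail. On *copy*, add the node's parents to the list. Succeed when every listed node has been revealed. The test succeeds exactly when all observed variables agree.

At each step, the two branches that do not fail have probabilities at most $1/2$ and $1/6$. Since $2^{-2/3}+6^{-2/3}<1$, induction on the decision tree shows that the probabilities $p$ of the successful runs satisfy $\sum p^{2/3}\le1$. Call a successful run *heavy* if $p\ge\tau$. There are at most $\tau^{-2/3}$ heavy runs, and the other successful runs have total probability at most $\tau^{1/3}$.

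Let $J$ consist of the nodes revealed in mode *copy* in some heavy run. In a heavy run, the product of $r_v$ over the revealed nodes is at most $1/p\le1/\tau$. This gives the first two claims.

Heavy runs still succeed when the nodes outside $J$ are flattened. Hence
$$E\|\theta-\theta_J\|_2^2=E\|\theta\|_2^2-E\|\theta_J\|_2^2\le\tau^{1/3}.$$
□

**Theorem 1** Let the $n$ observed variables have $N$ joint values, let $0<\varepsilon<1$, and put
$$K=\left\lceil\big(13\sqrt N\,(nm+1)^N/\varepsilon\big)^6\right\rceil .$$
For every structure $B$ there is a structure $B'$ with at most $K^{2/3}\log_2K+1$ hidden variables, each with at most $K$ values, such that
$$|P(D\mid B)-P(D\mid B')|\le\varepsilon S(D)$$
for every database $D$ of $m$ cases. In particular, the best structure within these bounds has score at least $(1-\varepsilon)S(D)$.

**Proof** Apply Lemma 1 with $\tau=1/K$. Delete the arcs into nodes outside $J$. Then delete the hidden nodes that are neither in $J$ nor parents of a member of $J$. Finally, add a hidden root $h$ with $K$ values, and make it the parent of every other node outside $J$. The result $B'$ satisfies the size bounds.

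Let $\theta'$ be the observed distribution of $B'$. Use the same tables for $J$ in both structures, and independent tables elsewhere. Then $\theta'_J=\theta_J$. Any successful run in $B'$ that is spoiled by flattening reveals $h$ in a mode other than *differ*. Therefore $E\|\theta'-\theta'_J\|_2^2\le2\tau$. The two deviations from $\theta_J$ are orthogonal, so
$$E\|\theta-\theta'\|_1\le\sqrt{3N}\,\tau^{1/6}.$$

The likelihood $\mathcal L(\theta)$ of $D$ is a homogeneous polynomial of degree $m$ with nonnegative coefficients. Let $\mathcal L^*$ be its maximum on the simplex. For a coordinate vector $u$ and any $\theta$ in the simplex,
$$0\le m^{-1}\partial_u\mathcal L(\theta)\le\mathcal L(\theta+u/m)\le(1+1/m)^m\mathcal L^*.$$
It follows that
$$|P(D\mid B)-P(D\mid B')|\le e\,m\,\mathcal L^*\sqrt{3N}\,\tau^{1/6}. \tag{4}$$

A complete graph on the observed variables has $N-1$ parameters, and some choice of its tables attains $\mathcal L^*$. Put $\lambda=1/(nm+1)$. With prior probability $\lambda^{N-1}$, every table entry is at least $1-\lambda$ times its value in that choice. On this event, $\mathcal L\ge(1-\lambda)^{nm}\mathcal L^*\ge\mathcal L^*/e$. Thus $\mathcal L^*\le e\,(nm+1)^{N-1}S(D)$. Substituting this bound into Equation 4, and using $e^2\sqrt3<13$, completes the proof. □

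## 6. Exact Optimality Is Undecidable

**Theorem 2** From an integer polynomial $F$ in $k$ variables, one can compute a database $D$ without missing values and a structure $B_0$ with the following properties.

1. If $F$ has no zero in integers $r_1,\dots,r_k\ge2$, then $P(D\mid B)\le P(D\mid B_0)$ for every structure $B$.
2. If $r$ is such a zero, then $P(D\mid B_r)>P(D\mid B_0)$. Here $B_r$ adds to $B_0$ a further $k$ hidden variables, with $r_1,\dots,r_k$ values. Its graph is computable from $F$ and does not depend on $r$.

Taking $k=9$ gives the following consequences.

**Corollary** Under uniform parameter priors:

1. It is undecidable, given $D$ and $B_0$, whether $P(D\mid B_0)=S(D)$.
2. It is undecidable, given a database, a graph and a rational threshold, whether some choice of numbers of hidden values makes the score exceed the threshold. This remains true when all but nine of those numbers are prescribed.
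3. No computable function of $D$ and $B_0$ bounds the total number of hidden values needed to improve on $B_0$ whenever improvement is possible.

The database has two parts. A *core* encodes $F$, provided that the structure contains certain arcs. Many *test blocks* then make every structure without those arcs score poorly, while treating $B_0$ and all the $B_r$ exactly alike.

### 6.1 A Polynomial in Row-Sharing Probabilities

Call a pair $(x,t)$ *admissible* if it is $(0,0)$, or if
$$x=E\sum_jw_j^2,\qquad t=E\sum_jw_j^3$$
for some random finite probability vector $w$. In the latter case,
$$t-x^2=E\sum_jw_j(w_j-x)^2\ge0. \tag{5}$$

**Lemma 2** From $F$ one can compute a rational polynomial $Q(x_1,t_1,\dots,x_k,t_k)$ such that:

1. $Q=0$ when all its arguments equal 1.
2. If $F(r)=0$ with integers $r_i\ge2$, then $Q>0$ at $x_i=1/r_i$, $t_i=1/r_i^2$.
3. If $F$ has no such zero, then $Q\le0$ whenever all the pairs $(x_i,t_i)$ are admissible.

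**Proof** Let $d\ge1$ bound the total degree of $F$. Let $\Lambda=d2^d(1+\|F\|_1)$, where $\|F\|_1$ is the sum of the absolute values of the coefficients. Put
$$\rho=\prod_ix_i(1-x_i),\qquad G=(x_1\cdots x_k)^dF(1/x_1,\dots,1/x_k),$$
$$Q=\frac{\rho^{2d+6}}{16\Lambda^2}-\sum_i(t_i-x_i^2)-\rho^2G^2 .$$
The first two claims are immediate.

For the third, suppose that $Q>0$ at admissible pairs. Then $0<\rho\le\min(x_i,1-x_i)$ for each $i$. By Equation 5 and the Cauchy–Schwarz inequality, for each $i$ some probability vector $w$ satisfies
$$\sum_jw_j|w_j-x_i|\le\rho^{d+3}/(4\Lambda).$$
Let $r_i$ be the number of its entries that are at least $x_i/2$. Then
$$|1-r_ix_i|\le\sum_{w_j\ge x_i/2}|w_j-x_i|+\sum_{w_j<x_i/2}w_j\le\frac2{x_i}\sum_jw_j|w_j-x_i|.$$
Hence $|1/x_i-r_i|\le\rho^{d+1}/(2\Lambda)<\rho$. Since $1+\rho\le1/x_i\le1/\rho$, we have $2\le r_i\le2/\rho$, and so $|F(r)|\ge1$.

On $[0,2/\rho]^k$, the polynomial $F$ has Lipschitz constant at most $\Lambda\rho^{-d}$ in the maximum norm. Therefore $|F(1/x_1,\dots,1/x_k)|\ge1/2$. This gives $\rho^2G^2\ge\rho^{2d+2}/4$, and hence $Q<0$, a contradiction. □

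The core has $3L$ cases, where $L=\max(2,\deg Q)$. They are divided into $L$ consecutive *triples*. Let $X$ denote the core columns of $k$ ternary hidden variables $g_1,\dots,g_k$, which we call *hubs*. Writing $[\,\cdot\,]$ for an indicator, define in each triple
$$\hat x_i=6\big([\text{the first two cases agree on }g_i]-\tfrac13\big),$$
$$\hat t_i=45\big([\text{all three cases agree on }g_i]-\tfrac19-\tfrac16\hat x_i\big).$$

Obtain $\Phi(X)$ from $Q$ by replacing the $l$th variable factor of each monomial by its hatted version from the $l$th triple. Put
$$\Pi(X)=\sum_i\big([\text{cases 1 and 4 agree on }g_i]-\tfrac13\big),$$
$$W(X)=1+\varepsilon_0\big(\Phi(X)-54L^2\|\Phi\|_\infty\,\Pi(X)\big), \tag{6}$$
where the rational $\varepsilon_0>0$ is small enough that $W>0$ everywhere. Note that $W$ depends only on which pairs of cases agree on which hubs.

### 6.2 The Structure $B_0$ and the Core

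The observed variables are of two kinds, *selectors* and *responses*. The selectors are $z,z',z''$, and one variable $z_y$ for each response $y$. They are roots of $B_0$. Each has $R$ values, where $R$ is chosen last. On the core, $z'$ identifies the triple, $z''$ identifies the case, and the other selectors are constant.

The hidden variables of $B_0$ are the hubs and some binary *switches*. Each hub has the single parent $z'$. Each switch has the parents $z$ and $b$, where $b$ is a response.

A response $y$ has as parents $z_y$, a set $O_y$ of responses, and a set $H_y$ of hidden variables, as shown in Table 1.

Table 1. The responses.

| Response | Number of values | $O_y$ | $H_y$ | Column on the core |
|---|---|---|---|---|
| $b$ | 2 | $\emptyset$ | all hubs | constant |
| a *probe* $p_u$ for each hub or switch $u$ | 3 | $\emptyset$ | $\{u\}$ | constant |
| a *marker* $\mu_{ss'}$ for each pair of core cases | $3L$ | $\{b\}$ | $\emptyset$ | only $s$ and $s'$ agree |
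| *weights* | see Lemma 3 | one marker | see Lemma 3 | see Lemma 3 |

The structure $B_r$ adds, for each $i$, a hidden variable $h_i$ with $r_i$ values and the arcs $z''\to h_i\to g_i$.

**Lemma 3** One can compute switches and weights such that, on the core,
$$\sum_{\text{switch columns}}\ \prod_{v\text{ a switch or response}}\psi_v=C\,W(X)$$
for a rational constant $C>0$.

**Proof** Consider a weight with $r$ values, marker $\mu_{ss'}$ and hidden parents $H$. Only cases $s$ and $s'$ can share one of its rows. Its factor is therefore a constant times
$$\lambda^{[s\text{ and }s'\text{ agree on all of }H]}. \tag{7}$$
Here $\lambda=2r/(r+1)$ if we give the weight equal values in $s$ and $s'$, and $\lambda=r/(r+1)$ otherwise. Telescoping products of the second kind give every rational in $(0,1)$, and the first kind includes $4/3$. Using several weights, we can thus supply the factor in Equation 7 for any positive rational $\lambda$.

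For each $j=(i,\{s,s'\})$, let $\chi_j$ indicate that $s$ and $s'$ agree on $g_i$, and introduce a switch $c_j$. Let $\alpha_j$ indicate that $s$ and $s'$ agree on $c_j$. Let $\beta_j$ indicate that cases 1 and 2 agree on $c_j$.

Divide the core into two sides that separate $s$ from $s'$ and separate 1 from 2. For a rational $\varepsilon>0$, supply a factor $\varepsilon$ for each pair on the same side that differs on $c_j$. Also supply the factor
$$\varepsilon^{[\chi_j\ne\alpha_j]}=\varepsilon^{\chi_j+\alpha_j-2\chi_j\alpha_j}.$$
Up to constants, all of these are products of factors of the form in Equation 7.

Multiply them by the factors of $c_j$ and its probe, and sum over the columns of $c_j$ with a given value of $\beta_j$. The result is a $2\times2$ matrix $V_j(\chi_j,\beta_j)$. As $\varepsilon\to0$, only columns that are constant on each side contribute, and they have $\alpha_j=\beta_j$. Thus $V_j$ tends to a diagonal matrix with positive diagonal.

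The markers contribute constants. The response $b$ and the probes of hubs contribute a positive rational function $W_0(\chi)$. Regard $W/W_0$ as a vector indexed by $\chi$, with entry 1 at patterns that cannot occur. For small $\varepsilon$, which can be found by trial, the rational vector
$$U=\Big(\bigotimes_jV_j\Big)^{-1}(W/W_0)$$
is positive.

By Möbius inversion, $U(\beta)=\prod_I\lambda_I^{\prod_{j\in I}\beta_j}$ with positive rationals $\lambda_I$, where $I$ ranges over sets of switches. Each nonconstant factor has the form in Equation 7, for cases 1 and 2. We supply these factors as well. The sum is then a constant times
$$W_0(\chi)\sum_\beta U(\beta)\prod_jV_j(\chi_j,\beta_j)=W.$$
□

We say that a structure *conforms* if:

- its selectors are roots;
- its hidden variables include distinct copies of the hubs and switches, with the same numbers of values; and
- each response and each switch has the same non-selector parents as in $B_0$, and has neither $z'$ nor $z''$ as a parent.

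The hubs may have any parents, and there may be any number of further hidden variables. Let $\zeta(B)$ be the score of the core alone, with the selectors clamped.

**Lemma 4** We have $\zeta(B_0)=C$, and $\zeta(B_r)>C$ whenever $F(r)=0$. If $F$ has no zero in integers at least 2, then $\zeta(B)\le C$ for every conforming $B$.

**Proof** Let $B$ conform. The response $b$ is a child of every hub, and all switches, switch probes, markers and weights descend from $b$. None of these can be an ancestor of a hub. Consequently, the observed ancestors of hubs, other than $z'$ and $z''$, are constant on the core. Any further hidden variable that is not an ancestor of a hub has no observed descendant, and it sums out.

By Lemma 3, therefore, $\zeta(B)=C\,E_BW(X)$. Here $X$ is generated by the hubs and their hidden ancestors, with the observed ancestors clamped.

Suppose first that every hub has $z'$ as a parent. Condition on the tables of the nodes that have neither $z'$ nor $z''$ as a parent. The triples are then independent and identically distributed. Let $x_i$ and $t_i$ be the conditional probabilities that two given cases, and all three cases, of a triple share a row of $g_i$. The tables of the hubs have not been conditioned on. By Equations 2 and 3, the conditional expectation of $\Phi$ is $Q(x_1,t_1,\dots,x_k,t_k)$.

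Each pair $(x_i,t_i)$ is admissible. It is $(0,0)$ if $z''$ is a parent of $g_i$. Otherwise, condition on the tables of all nodes that lack $z''$ as a parent. The cases of a triple become independent and identically distributed, and we take $w$ to be the distribution of the row of $g_i$ that a case uses.

For $B_0$ the pairs are $(1,1)$, and for $B_r$ they are $(1/r_i,1/r_i^2)$. In both structures $E\Pi=0$. Lemma 2 now gives the first two claims.

For a general conforming $B$, form $B^+$ by adding any missing arcs $z'\to g_i$. If $F$ has no zero, then $E_{B^+}\Phi\le0$ by Lemma 2. Let $x'_i$ be the probability under $B$ that two cases from different triples share a row of $g_i$. By symmetry it is the same for all such pairs, and $E_B\Pi=\sum_ix'_i/6$.

The distributions under $B$ and $B^+$ coincide on outcomes with no such sharing. Their total variation distance is thus at most $\frac92L^2\sum_ix'_i=27L^2E_B\Pi$. Hence $E_B\Phi\le54L^2\|\Phi\|_\infty E_B\Pi$, and Equation 6 gives $E_BW\le1$. □

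### 6.3 Test Blocks

A *type* $T$ is a set of selectors that is either $\{z'\}$, or $\{z''\}$, or contains neither $z'$ nor $z''$. A *test block* of type $T$ consists of three cases. They share one value of each selector in $T$, and have three different values of every other selector.

For a structure $B$ whose selectors are roots, let $\varphi^B_T(o)$ be the probability, with the selectors clamped, that the responses in such a block have the outcome $o$. Write $\varphi^*_T$ for $\varphi_T^{B_0}$. Its values are positive rationals that do not depend on $R$.

Every $B_r$ has the same block distributions as $B_0$. Indeed, if $z'\notin T$, then the hub values are independent and uniform in both structures. If $T=\{z'\}$, then the response values are independent and uniform in both.

**Lemma 5** One can compute $\sigma>0$ with the following property. If the selectors of $B$ are roots, and $|\varphi_T^B(o)-\varphi^*_T(o)|<\sigma$ for all $T$ and $o$, then $B$ conforms.

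**Proof** We write $\approx$ for equality up to a constant times $\sigma$, where the constant is computable from $B_0$ and independent of $B$ and $R$. Each conclusion below holds once $\sigma$ is below a positive bound that is computable in the same sense. We take the least of these finitely many bounds.

For a set $A$ of one or two responses, let $T_A=\{z\}\cup\{z_y:y\in A\}$. In a block of this type under $B_0$, two cases agree on a response $y\notin A$ with probability $1/r_y$. By Equation 2, the probability under $B$ that they share a row of $y$ is $\approx0$. We may therefore flatten all responses outside $A$, changing the block distribution by $\approx0$. After flattening, conditioning on their columns is the same as clamping them, and each choice of columns has a fixed positive probability. We conclude:

> (∗) In type $T_A$, with the responses outside $A$ clamped to any columns, the distributions of the responses in $A$ under $B$ and $B_0$ are $\approx$ equal.

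*Step 1: observed parents.* Fix a response $y$. Let $H'_y$ be its set of hidden parents in $B$, and let $K_y$ be their number of joint values. In type $T_{\{y\}}$, clamp the other responses so that exactly those in a set $Y$ agree in the first two cases. Let $q_y(Y)$ be the probability under $B$ that these cases share a row of $y$. By (∗) and Equation 2,
$$q_y(Y)\approx[O_y\subseteq Y]\prod_{u\in H_y}\kappa_u. \tag{8}$$
Here $\kappa_u=1/3$ for a hub. For a switch, $\kappa_u=2/3$ if $b\in Y$, and $\kappa_u=1/2$ otherwise.

In the two-case process, $q_y(Y)\le\prod_{h\in H'_y}2/(r_h+1)\le K_y^{-1/2}$. Taking $Y=O_y$ bounds $K_y$ by a computable constant. Moreover, $q_y(Y)\ge1/K_y$ if all observed parents of $y$ agree, and $q_y(Y)=0$ otherwise.

The choice $Y=O_y$ now shows that the observed parents of $y$ lie in $O_y\cup\{z,z_y\}$. Removing one element at a time from $Y$ shows that they include $O_y$.

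*Step 2: switches.* Let $p$ be the probe of a switch $c$, so that $q_p(\{b\})\approx2/3$. This probability would be 1 if $K_p=1$, and at most $1/2$ if $K_p>2$. Hence $H'_p$ consists of one binary variable $c'$.

By Equations 2 and 8, the two cases share a row of $c'$ with probability $\approx1$ when $Y=\{b\}$, and with probability $\approx0$ when $Y=\emptyset$. So $c'$ has no hidden parent, its parents lie in $\{b,z,z_p\}$, and they include $b$.

*Step 3: hubs.* Let $p$ be the probe of a hub $g$. In type $T_{\{p\}}$, clamp the other responses to constant columns. Condition on the tables of the nodes that have no selector parent outside this type. The three cases are then independent and identically distributed. Let $w$ be the resulting distribution of the joint value of $H'_p$.

By (∗) and Equations 2 and 3, $E\sum w_j^2\approx1/3$ and $E\sum w_j^3\approx1/9$. Thus
$$E\sum_jw_j(w_j-1/3)^2\approx0. \tag{9}$$

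If $K_p\le2$, then $\sum w_j^2\ge1/2$, which is impossible. If $K_p\ge4$, then the least entry of $w$ is at most $1/4$, so the sum in Equation 9 is at least $\prod_jw_j/144$. But $E\prod_jw_j$ is the probability that $K_p$ such cases take all the joint values in a prescribed order. It is at least $\prod_{h\in H'_p}(r_h+K_p)^{-K_p}$, which is bounded below by Step 1. This contradicts Equation 9. Hence $K_p=3$, and $H'_p$ consists of one ternary variable $g'$.

*Step 4: hidden parents.* We have found a copy $u'$ of each hub or switch $u$. From now on, $\kappa_u=2/3$ for a switch. Let $p=p_u$, and let $y\ne p$ be a response. We exclude the case in which $y=b$ and $u$ is a switch, which will not be needed. Use type $T_{\{y,p\}}$, and clamp all other responses to agree.

Let $\tilde\xi_y$ indicate that the two cases share a row of $y$. With the same modes, let $\xi_y$ be the value of this indicator when $p$ is clamped to agree. Let $\xi_y^-$ be its value when $p$ and $z_p$ are clamped to differ.

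By monotonicity, $\xi^-_y\le\tilde\xi_y\le\xi_y$. Also, $\tilde\xi_y=\xi_y$ whenever $p$ has mode *agree*, an event independent of $\xi_y$ and $\xi_y^-$. So
$$E(\xi_y-\xi_y^-)\le r_p\,E(\tilde\xi_y-\xi_y^-).$$
By (∗) and Equation 8, both $E\tilde\xi_y$ and $E\xi_y^-$ are $\approx\prod_{v\in H_y}\kappa_v$. The same therefore holds for $E\xi_y$. Exchanging the roles of $y$ and $p$ defines $\xi_p$ and gives $E\xi_p\approx\kappa_u$.

Considering $y$ and $p$ in topological order shows that both agree with probability
$$E\big[(1/r_y+a_y\xi_y)(1/r_p+a_p\xi_p)\big].$$
Comparison with $B_0$ through (∗) yields
$$E\,\xi_y\xi_p\approx\prod_{v\in H_y\cup\{u\}}\kappa_v. \tag{10}$$

Taking $y$ to be another probe in Equation 10 shows that the copies are distinct. If instead $u\in H_y$, then $P(\xi_y=1,\xi_p=0)\approx0$. This forces $u'\in H'_y$. Otherwise, with probability at least $1/(3K_y)$, all of $H'_y$ would have mode *agree* while $u'$ had mode *differ*.

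It remains to exclude extra hidden parents of a response $y$ that is not a probe. For a hub $u\in H_y$, the event $\xi_{p_u}=1$ has probability $\approx1/3$, and it contains the event that $u'$ has mode *agree*. These two events therefore coincide up to probability $\approx0$.

Now take $Y$ to be all other responses in Equation 8. By monotonicity, apart from an event of probability $\approx0$, a row of $y$ is shared only if the copies of the hubs in $H_y$ have mode *agree* and no other member of $H'_y$ has mode *differ*. An extra parent would make this probability at most $\frac23\prod_{u\in H_y}\kappa_u$, contrary to Equation 8. Thus $H'_y=\{u':u\in H_y\}$, and $B$ conforms. □

### 6.4 A Wrong Structure Is Unlikely to Fit

Lemma 5 concerns block distributions averaged over the tables. A structure that is wrong on average could still fit the test blocks for particular tables. We need to show that such tables have small prior probability, however large the structure is. Lemma 1 supplies this uniformity.

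Let the selectors of $B$ be roots. Let $\gamma$ denote the tables of the non-selector nodes that have no selector parent. Let $\varphi_{T,\gamma}$ be the block distribution given $\gamma$.

**Lemma 6** From rationals $\sigma,\delta\in(0,1)$ one can compute $\eta>0$ such that, for every such $B$, every $T$ and $o$, and every real $c_0$,
$$|\varphi^B_T(o)-c_0|\ge\sigma\quad\Longrightarrow\quad P\big(|\varphi_{T,\gamma}(o)-c_0|\le\eta\big)\le\delta .$$

**Proof** Delete the selectors from $B$, and let $\theta$ be the response distribution of the remaining structure. Let $I$ be the set of nodes that had no selector parent outside $T$. A node outside $I$ uses different rows in the three cases, so it acts as if flattened. Writing $o=(o_1,o_2,o_3)$, we have
$$f(\gamma):=\varphi_{T,\gamma}(o)=E\big[\theta_I(o_1)\,\theta_I(o_2)\,\theta_I(o_3)\mid\gamma\big].$$

Choose a rational $\tau>0$ with $9\tau^{1/6}/\delta<\sigma/2$, and take $J$ from Lemma 1. Define $f'$ in the same way as $f$, but with $\theta_{I\cap J}$ in place of $\theta_I$. The tables are independent and conditional expectation is a contraction, so $E\|\theta_I-\theta_{I\cap J}\|_2^2\le\tau^{1/3}$. Hence $E|f-f'|\le3\tau^{1/6}$.

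Split $\gamma$ into the tables $\gamma_1$ that lie in $J$ and the remaining tables $\gamma_2$. Then $f'$ depends only on $\gamma_1$. Let $\ell$ be a computable integer bound for $\tau^{-2/3}\log_2(1/\tau)$. For fixed $\gamma_2$, the function $f$ is a polynomial of degree at most $3\ell$ on a product of simplices of dimension at most $\ell/\tau$. Put
$$\Gamma=\big(8\ell/(\tau\delta)\big)^{3\ell},\qquad\eta=\sigma/(2\Gamma).$$

Suppose that $P(|f-c_0|\le\eta)>\delta$. Let $\mathcal E$ be the set of $\gamma_2$ for which this event has conditional probability at least $\delta/2$. Then $P(\mathcal E)\ge\delta/2$. On $\mathcal E$, the Remez inequality gives $|f-c_0|\le\Gamma\eta$ for every $\gamma_1$. (If $\gamma_1$ is empty, this is immediate.) Since $f'$ is independent of $\mathcal E$,
$$E|f'-c_0|=E\big[\,|f'-c_0|\mid\mathcal E\big]\le\Gamma\eta+6\tau^{1/6}/\delta .$$
Thus $|Ef-c_0|\le\Gamma\eta+9\tau^{1/6}/\delta<\sigma$. As $Ef=\varphi^B_T(o)$, the lemma follows. □

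### 6.5 The Database

Take a rational $\sigma<1$ as in Lemma 5, put $\delta=C/3$, and take $\eta$ from Lemma 6. Choose an integer $M$ such that $e^{-2M\eta^2}\le C/3$ and every $M\varphi^*_T(o)$ is an integer.

The database $D$ consists of the core and, for each $T$ and $o$, exactly $M\varphi_T^*(o)$ test blocks of type $T$ with outcome $o$. We count the core as a block, and we use no selector value in two different blocks.

This determines the number $m$ of cases. Let $\nu$ be the number of selectors, and let $\lambda=\prod_y(r_y+m)^{-m}$, where $y$ ranges over the responses. Choose any integer $R>6\nu m^2/\lambda$.

**Lemma 7** If some selector has a parent in $B$, then deleting all arcs into selectors increases $P(D\mid B)$.

**Proof** For a selector $v$, let $A_v$ be the product of the factorials of the counts of its values in $D$. By Equation 1, $\psi_v\le A_vR^{-m}$. This bound is halved if two cases that agree on $v$ use different rows. If $v$ is a root, then $\psi_v\ge A_v(R+m)^{-m}$.

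Let $\Omega$ be the sum in Equation 1 with the selector factors omitted. Deleting arcs into selectors does not change $\Omega$.

Suppose that $v$ has a parent $u$. If $u$ is observed, some test block of type $\{v\}$ contains two cases that agree on $v$ and differ on $u$. If $u$ is hidden, fix two cases of a block of that type. They differ on $u$ with probability at least $1/3$ when all observed variables are clamped. The product of the response factors lies in $[\lambda,1]$. In either situation, at least a fraction $\lambda/3$ of $\Omega$ comes from terms in which the bound on $\psi_v$ is halved.

The score before deletion is therefore at most $\Omega R^{-\nu m}(1-\lambda/6)\prod_vA_v$. After deletion it is at least $\Omega(R+m)^{-\nu m}\prod_vA_v$. The second quantity is larger, because
$$(1+m/R)^{-\nu m}\ge1-\nu m^2/R>1-\lambda/6 .$$
□

**Proof of Theorem 2** By Lemma 7, it suffices to consider structures whose selectors are roots. In such a structure, a node with a selector parent uses different rows in different blocks. With the selectors clamped, the blocks are therefore independent given $\gamma$.

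Let $\zeta_\gamma\in[0,1]$ be the conditional probability of the core, so that $E\zeta_\gamma=\zeta(B)$. Then
$$P(D\mid B)=Z\cdot E\big[\zeta_\gamma\,e^{-M\Delta(\gamma)}\big],\qquad \Delta(\gamma)=\sum_T\sum_o\varphi_T^*(o)\ln\frac{\varphi^*_T(o)}{\varphi_{T,\gamma}(o)}\ge0, \tag{11}$$
where $Z>0$ does not depend on $B$.

In $B_0$ and $B_r$, every non-selector node has a selector parent. So $\gamma$ is empty and $\Delta=0$. By Lemma 4, $P(D\mid B_0)=ZC$, and $P(D\mid B_r)>ZC$ when $F(r)=0$. This proves part 2.

Now suppose that $F$ has no zero in integers at least 2. If $B$ conforms, then Equation 11 and Lemma 4 give
$$P(D\mid B)\le Z\zeta(B)\le ZC.$$

If $B$ does not conform, Lemmas 5 and 6 provide $T$ and $o$ such that $|\varphi_{T,\gamma}(o)-\varphi^*_T(o)|>\eta$ with probability at least $1-\delta$. On that event, Pinsker's inequality gives $\Delta\ge2\eta^2$. Hence
$$P(D\mid B)\le Z\big(\delta+e^{-2M\eta^2}\big)<ZC.$$
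This proves part 1. Every choice in the construction was computable. □

## 7. Extensions and Open Problems

Theorem 1 also holds, with the same proof, when some values in $D$ are missing and are summed out. The likelihood is still homogeneous of degree $m$ with nonnegative coefficients.

Together, the two theorems show that $S(D)$ can be computed to any accuracy, although we cannot decide whether a given structure attains it. It follows that the possible improvement over $B_0$, when there is one, has no computable positive lower bound.

The comparison at equal prior odds matters. Suppose that structures are instead given computable rational prior probabilities that sum to one. An enumeration can then stop when the remaining prior mass falls below the best value of $P(B)P(D\mid B)$ found so far. Theorem 2 shows that the score alone supplies no comparable stopping rule, despite its built-in penalty for complexity.

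Our construction uses an unbounded number of observed variables, and its selectors have many values that never occur in the database. It is open whether optimality is decidable when all observed variables are binary, or when the set of observed variables is fixed. It is also open whether optimality is decidable when $B_0$ is required to have no hidden variables.

The proofs use the uniform parameter prior through Equation 2, and we have not treated the likelihood-equivalent priors of [9]. Finally, exhaustive search within the bounds of Theorem 1 is very slow. For a fixed set of observed variables, we do not know whether a structure within a factor $1-\varepsilon$ of $S(D)$ can be found in time polynomial in $m$ and $1/\varepsilon$.
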